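# Efficient Allocation Rules for the Multiarmed Bandit Problem with Markovian Rewards: Finite Horizons and Large State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract—** A player samples $m$ of $N$ independent finite Markov chains at each stage. A chain moves only when sampled, its state is then observed, and the reward is a known function of that state with values in $[0,1]$. The transition matrices are unknown and are assumed only to be irreducible. Asymptotically, an inferior arm must be sampled $(\log t)/K$ times, where $K$ is a Kullback–Leibler number. We ask how soon this limit can be reached when there are many states.

For $m=1$ we construct a rule that samples such an arm at most $(1+\varepsilon)(\log t)/K+O((H+1/K)\Lambda^{60})$ times in expectation, at every horizon $t$. Here $H$ is the maximal hitting time, $K$ is evaluated at a small distance $\zeta$ below the best mean, and $\Lambda=1/\varepsilon+\log(NH/\zeta)$. The number of states does not otherwise enter. For $m>1$ there is one further term, independent of $t$. Lower bounds, for rules whose guarantees are polynomial in the problem parameters, match the leading term and show that a hitting-time remainder cannot in general be removed. The rule is not computationally efficient.

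## I. INTRODUCTION

We consider the allocation problem of Anantharam, Varaiya and Walrand [1] at a finite horizon and without a parametric model. Let $X$ be a set of $S$ states, and let $f:X\to[0,1]$ be known. Each of $N$ independent arms is a Markov chain on $X$, with an arbitrary initial law and an unknown irreducible transition matrix. At each stage $m<N$ arms are played. Each of them reveals its next state $x$ and pays $f(x)$, while the other arms stay frozen. We assume neither reversibility nor aperiodicity, and no knowledge of supports or mixing rates.

For an irreducible $P$ with invariant law $\pi$, put
$$\mu(P)=\sum_x\pi(x)f(x),\qquad H(P)=\max_{x,y}E_x\min\{t\ge1:Y_t=y\}.$$
Thus $\pi\ge1/H(P)$ and $S\le H(P)$. Define
$$I(P,Q)=\sum_{x,y}\pi(x)P(x,y)\log\frac{P(x,y)}{Q(x,y)},$$
$$K(P,v)=\inf\{I(P,Q):Q\text{ irreducible},\ \mu(Q)>v\}.$$
Let $\mu^*$ be the $m$th largest mean. The change of measure in [1], [2] shows that a uniformly good rule must play an inferior arm $P$ at least $(1-o(1))(\log t)/K(P,\mu^*)$ times.

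The corresponding bound is attained in [1] for log-concave one-parameter families. Graves and Lai [3] give a general asymptotic theory. Finite-horizon bounds were obtained by Moulos [4] for a one-parameter exponential family, and by Tekin and Liu [5] with a larger constant.

For unrestricted matrices, likelihood methods pay for fitting $S(S-1)$ parameters. The closest result known to us is the sequential test of Sethi *et al.* [6]. It is optimal as its level $\alpha$ tends to zero, but its threshold exceeds $\log(1/\alpha)$ by at least $S(S-1)$. In an allocation rule $\alpha$ is about $1/t$, so this excess becomes negligible only at horizons exponential in $S^2$. Empirical mixing estimates [7] and exact sampling [8] also need no prior mixing bound, but they do not give the constant $K$.

We show that this cost of dimension can be avoided while keeping the exact constant. Our main result, Theorem 4.1, gives a statistic that accumulates evidence against the hypothesis $\mu\ge v$ at the full Kullback–Leibler rate, once the sample size exceeds $H+1/K$ by a polylogarithmic factor. Theorem 6.1 turns it into an allocation rule. In Example 3.1, horizons quasi-polynomial in $S$ are both necessary and sufficient for the asymptotic constant to apply. We have not tried to reduce the exponent 60.

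For independent bounded rewards, Honda and Takemura [9] obtain bounds free of the size of the support from a one-dimensional dual formula for $K$. The Markov dual involves an unknown function on $X$, which we treat as the price of an asset. We borrow several ideas:

- log-optimal betting [10] (see [11] for its relation to bandits with independent rewards);
- shadow prices from the theory of transaction costs [12];
- pathwise trading on upcrossings [13];
- sample compression [14];
- forward and backward martingale decompositions [15].

Section II collects preliminaries, and Section III gives the lower bounds. The statistic is constructed in Section IV and analyzed in Section V. Section VI gives the rule.

## II. SETUP

Throughout, $c>0$ and the constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the supremum norm. Standard identities for hitting times can be found in [16]. Part 1) below is a quantitative form of [1, Lemma 2.1].

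**Lemma 2.1:** Let $Y_0,Y_1,\dots$ have irreducible transition matrix $P$ and any initial law. Put $H=H(P)$ and $N(x,t)=\sum_{s<t}1(Y_s=x)$.

1) For a bounded stopping time $\tau$, which may also depend on an independent $\sigma$-algebra,
$$|EN(x,\tau)-\pi(x)E\tau|\le\pi(x)H.$$

2) For $0<\varepsilon<1$,
$$\Pr\{|N(x,t)-t\pi(x)|>\varepsilon t\pi(x)\}=O(e^{-c\varepsilon^2t/H}).$$

3) For irreducible $Q$, we have $I(P,Q)\ge c(\mu(Q)-\mu(P))^2/H$.

*Proof:* Let $h(y)\in[0,H]$ be the mean time to reach $x$ from $y$, with $h(x)=0$. Then $h-Ph=1-1_x/\pi(x)$, and optional stopping gives 1).

Let $T\ge1$ be the first passage time to $x$. The inequality $T^k\le k\sum_{s<T}(T-s)^{k-1}$ and the Markov property give $E_yT^k\le k!H^{k-1}E_yT$. Return times to $x$ are independent with mean $1/\pi(x)$. For 2) we may assume that $\varepsilon^2t/H$ is large. Apply Bernstein's inequality to the first passage time and to sums of $(1\pm\varepsilon)t\pi(x)+O(1)$ return times.

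For 3), write $I=I(P,Q)$, and assume that $HI$ is small, since otherwise there is nothing to prove. Start at $x$ and stop at $y\ne x$. By 1), the divergence between the two laws of the stopped path is at most $2HI$. The number of visits to $x$ is geometric, with parameter $p_{xy}$ under $P$ and $p'_{xy}$ under $Q$. The divergence of these geometric laws is at least $z-1-\log z$, where $z=p'_{xy}/p_{xy}$. Hence $z=1+O(\sqrt{HI})$. Since $\pi(x)p_{xy}=\pi(y)p_{yx}$, and likewise for $Q$, the two invariant laws agree within a factor $1+O(\sqrt{HI})$. ∎

A configuration consists of the matrices $P_j$ and the initial laws. Write $\mu_j=\mu(P_j)$, $H_j=H(P_j)$ and $\Delta_j=\mu^*-\mu_j$. Arm $j$ is *inferior* if $\Delta_j>0$. For a configuration, $H$ denotes $\max_jH_j$, and $\Delta$ denotes the least nonzero difference between two means ($\Delta=1$ if there is none).

Let $T_t(j)$ be the number of plays of arm $j$ in $t$ stages. The regret $R_t$ is $t$ times the sum of the $m$ largest means, less the expected total reward. The *deficit* of a stage is the sum of the $m$ largest means less the sum of the means played. By Lemma 2.1,
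$$|R_t-E(\text{sum of the first }t\text{ deficits})|\le\sum_jH_j.\tag{2.1}$$

## III. LOWER BOUNDS AT A FINITE HORIZON

Let $a\ge1$ and $0<\varepsilon<1$. Call a rule *$(a,\varepsilon)$-good* if $R_t\le(NH/\Delta)^at^\varepsilon$ for every $t$ and every configuration. We use the finite-horizon change of measure of [17].

**Theorem 3.1:** Consider an $(a,\varepsilon)$-good rule, an inferior arm $j$, and $0<\zeta\le\Delta$. Let $\sigma_j$ be the number of plays of arm $j$ needed to see every state with $f>\mu^*+\zeta$. For some $M$ with $\log M=O(a\log(NH/\varepsilon\zeta))$,
$$ET_t(j)\ge\frac{(1-\varepsilon)\log t-\log M}{(1+\varepsilon)K(P_j,\mu^*+\zeta)}-H_j,\tag{3.1}$$
$$\Pr\{T_t(j)<\min(\sigma_j,t/2)\}\le Mt^{\varepsilon-1}.\tag{3.2}$$

*Proof:* Replace $P_j$ by a matrix $Q$ whose mean is $\mu^*+\zeta/2$ and whose hitting time is polynomial in $H/\varepsilon\zeta$. Keep the initial laws. Distinct means now differ by at least $\zeta/2$, and every stage that omits arm $j$ has deficit at least $\zeta/2$. Applying (2.1) in both configurations gives
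$$\Pr\nolimits_Q\{T_t(j)<t/2\}\le p,\qquad\Pr\{T_t(j)\ge t/2\}\le p,\tag{3.3}$$
where $p=M't^{\varepsilon-1}$ and $\log M'$ has the stated order.

For (3.1), assume that $K=K(P_j,\mu^*+\zeta)$ is finite. Choose $Q_0$ with mean above $\mu^*+\zeta$ and $I(P_j,Q_0)\le(1+\varepsilon/2)K$. Let $h-Q_0h=f-\mu(Q_0)$. Modify $Q_0$ so that it jumps to a maximizer of $h$ with probability $s=c\varepsilon\zeta^2/H$ at each step. This does not decrease $Q_0h$, so it does not decrease the mean.

Next add a jump to a uniform state with probability $s'=s\zeta/2$. The mean changes by at most $s'/s=\zeta/2$. For small $c$, Lemma 2.1 shows that the divergence is now at most $(1+\varepsilon)K$. It also shows that adding the same uniform jump to $P_j$ leaves its mean below $\mu^*$.

Some convex combination $Q$ of these two matrices has mean $\mu^*+\zeta/2$. It satisfies $H(Q)\le S/s'$ and $I(P_j,Q)\le(1+\varepsilon)K$. By Lemma 2.1, the divergence between the laws of the histories is at most $I(P_j,Q)(ET_t(j)+H_j)$. By (3.3) and data processing, it is at least $\log(1/p)-2$. This proves (3.1).

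For (3.2), let $f(x)>\mu^*+\zeta$. Add holding to row $x$ of $P_j$ until the mean is $\mu^*+\zeta/2$. This multiplies hitting times by at most $1+2H/\zeta$. The two configurations agree until $x$ is seen. Hence the probability that $x$ is unseen and $T_t(j)<t/2$ is at most $p$. Sum over $x$. ∎

**Example 3.1:** Let half the states pay $1$ and half pay $0$. There are two arms and one play. The inferior arm $P$ draws states independently and uniformly. The other arm has mean $3/4$ and hitting time $O(S)$. Then $K(P,3/4)$ has order $(\log S)/S$.

For the upper bound, add holding with probability $1-1/(2S)$ at one state that pays $1$. For the lower bound, let $\mu(Q)>3/4$ and $r=f-3/4$. The Poisson equation gives $w\ge0$ with $Qw\le w+r$ and $w(x_0)=0$ for some $x_0$. By Jensen's inequality, for every $b\ge1$ the divergence in row $x$ is at least
$$S^{-1}\sum_y\log(b+w(y))-\log(b+w(x)+r(x)).$$
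If $w\ge\sqrt S$ on at least one percent of the states, take $b=1$ and $x=x_0$. This gives $I(P,Q)\ge c(\log S)/S$ for large $S$. Otherwise take $b=100\sqrt S$ and average over $x$, which gives
$$I(P,Q)\ge-S^{-1}\sum_x\frac{r(x)}{b+w(x)}\ge\frac c{\sqrt S}.$$

The asymptotic number of inferior plays therefore has order $S\log t/\log S$. By (3.2) and the coupon collector bound, an $(a,1/2)$-good rule needs $cS\log S$ such plays once $t$ exceeds a suitable power of $S$. From then on, it cannot be within a constant factor of the asymptotic value while $\log t=o(\log^2S)$. Conversely, for fixed $\varepsilon$ and $\zeta$, the remainder in Theorem 6.1 is negligible when $\log t\gg\log^{61}S$.

## IV. CONSTRUCTION OF STATISTICS

We observe $Y_0,\dots,Y_n$ from one arm. Fix $v\in[0,1]$ and an integer $q$ with $q_0\log(n+2)\le q\le n$, where $q_0$ is a large absolute constant. Put
$$r=f-v,\qquad\eta=1/q,\qquad\beta=q^{-20},\qquad\alpha=q^{-21},\qquad\lambda_0=e^{-3q}.$$
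Let $n_i=i\lfloor n/q\rfloor$ for $0\le i\le3$, and let $n_4=n$. The intervals $J_i=[n_{i-1},n_i]$ are called *segments*.

### A. Prices and plans

A *price* is a function $A:X\to[0,e^q+1]$ such that $\min A\le e^{-q}$ and $B:=A+r\ge e^{-q}$. For any real function $A$, put
$$Z^A_t=A(Y_t)-\sum_{s<t}r(Y_s).$$
A *plan* consists of stopping times $0=s_0<s_1<\cdots$, ending at $n$, and stakes $b_i\ge0$ chosen at the times $s_i$. It is *solvent* for the price $A$ if
$$b_iB(Y_t)\le1+b_i(Z^A_t-Z^A_{s_i})\qquad(s_i\le t<s_{i+1}).$$
Its wealth is
$$W(A)=\prod_i\bigl(1+b_i(Z^A_{s_{i+1}}-Z^A_{s_i})\bigr)$$
if it is solvent, and zero otherwise.

**Lemma 4.1:** If $Q$ is irreducible and $\mu(Q)\ge v$, there is a price $A$ such that $E_QW(A)\le e$ for every plan.

*Proof:* The Poisson equation gives $w$ with $\min w=0$ and $Qw\le w+r$. Put $A=\min(w,e^q)+e^{-q}$. Where $w\le e^q$, we have $B\ge QA\ge e^{-q}$. Elsewhere $B\ge e^q-1$ and $QA\le B+1$. Thus $A$ is a price and $QA\le(1+1/n)B$.

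Until solvency fails, the running wealth satisfies
$$W_{t+1}=W_t+k_t(A(Y_{t+1})-B(Y_t)),\qquad0\le k_tB(Y_t)\le W_t,$$
with $k_t$ known at time $t$. It is therefore nonnegative, and its expectation grows by at most a factor $1+1/n$ per step. ∎

### B. Pieces and codes

Let $\ell$ and $A$ be real functions on $X$. An interval of times is a *$(\gamma',\gamma)$-piece* of $(\ell,A)$ if, for all $s,t,t'$ in it,
$$|\ell(Y_t)-\ell(Y_{t'})|\le\gamma',\qquad e^{\ell(Y_s)}|Z^A_t-Z^A_{t'}|\le\gamma.$$
A *$\gamma$-piece* is a $(\gamma,\gamma)$-piece. Cutting an interval greedily, from the left, into maximal $\gamma$-pieces gives its *$\gamma$-rounds*. Rounds begin at stopping times, and no partition into $\gamma$-pieces has fewer parts.

Say that $(\hat\ell,\hat A)$ is *within $\gamma$* of $(\ell,A)$ if $\|\hat\ell-\ell\|\le\gamma$ and $\|e^\ell(\hat A-A)\|\le\gamma$. For $\gamma\le1/10$, the triangle inequality then shows that
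$$\text{every }\gamma\text{-piece of either pair is a }4\gamma\text{-piece of the other.}\tag{4.1}$$

A *code* of length $k\ge1$ is a list of triples $(t_i,l_i,z_i)$ with $0\le t_1<\dots<t_k\le n$ and $l_i,z_i\in e^{-3q}\mathbb Z\cap[-e^{4q},e^{4q}]$. There are at most $e^{15qk}$ such codes. A code is *readable* at time $t$ if every state is visited in $[t_1,t]$. To read it, let $\tau$ be the first visit to $x$ from time $t_1$ on, let $i$ be the last index with $t_i\le\tau$, and put
$$\hat\ell(x)=l_i,\qquad\hat A(x)=z_i+\sum_{s<\tau}r(Y_s).$$

**Lemma 4.2:** Let $-4q\le\ell\le2q$ and $|A|\le e^{3q}$. Suppose that an interval $J$ splits into $M$ $(\gamma',\gamma)$-pieces of $(\ell,A)$. Suppose also that $J$ contains $k$ disjoint subintervals, each of which visits every state. Then some code of length at most $M/k+1$, readable at the end of $J$, gives
$$\|\hat\ell-\ell\|\le\gamma'+e^{-q},\qquad\|e^\ell(\hat A-A)\|\le\gamma+e^{-q}.$$

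*Proof:* One of the subintervals meets at most $M/k+1$ pieces. For each of these pieces, record its first time $t$ in that subinterval, with the rounded values of $\ell(Y_t)$ and $Z^A_t$. ∎

### C. The statistic

We use three types of plan. Each stakes nothing outside its own segment, and nothing at all if one of its codes is unreadable at the start of that segment.

*Type 1, on $J_2$.* The data are a code, giving $\hat\ell$, and an integer $|j|\le q^{21}$. Use the $1/10$-rounds of $(\hat\ell,A)$. In a round beginning at $s$, put $x_t=e^{\hat\ell(Y_s)}(Z^A_t-Z^A_s)$. Whenever no stake is held and $x_t\le j\alpha$, stake $e^{\hat\ell(Y_s)}/10$. Hold it until $x_t\ge(j+1)\alpha$ or the next round begins.

*Type 2, on $J_4$.* The data are two codes, giving $\hat A$ and $(\hat\ell,\hat A')$. Put $\hat h=e^{\hat\ell}(\hat A-\hat A')/\beta$. A switch, initially off, turns on when $\hat h(Y_t)\le3/2$ and off when $\hat h(Y_t)\ge5/2$. A new period begins at each change of the switch and at the start of each $1/10$-round of $(\hat\ell,\hat A')$. A period beginning at $s$ has stake $e^{\hat\ell(Y_s)}/q$ if the switch is on, and zero otherwise.

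*Type 3, on $J_4$.* The datum is a code giving $(\hat\ell,\hat A')$. The periods are the $q^{-6}$-rounds of this pair. A period beginning at $s$ has stake $(e^{\hat\ell(Y_s)}-\lambda_0)^+$.

The times and stakes of types 2 and 3 do not depend on $A$. Give weight $e^{-20qk}$ to each plan whose codes have total length $k$. The weights sum to less than $1/e$. Define
$$\mathcal E(n,q,v)=\inf_{\text{prices }A}\ \sum_{\text{plans}}\text{weight}\cdot W(A),\qquad\inf\emptyset=\infty.$$

**Theorem 4.1:** For any initial law, the following hold.

1) If $Q$ is irreducible and $\mu(Q)\ge v$, then $E_Q\,\mathcal E(n,q,v)\le1$.

2) Let $P$ be irreducible, and put $K=K(P,v-e^{-q})$. If $n\ge q^{60}H(P)$ and $nK\ge q^{10}$, then with $P$-probability at least $1-e^{-q}$,
$$\log\mathcal E(n,q,v)\ge(1-O(1/q))\,nK.$$

Part 1) follows from Lemma 4.1. Part 2) is proved in the next section.

*Heuristics:* Against any fixed price, a log-optimal bettor earns at least $K$ per step. The difficulty is that the price is chosen after the data are seen. If it oscillates often along the path, a plan of type 1 wins. Otherwise one tour of the state space describes it by a short code. A small perturbation of the coded price then has either a large drift, which type 2 exploits, or a small one. In the latter case type 3 earns the log-optimal rate with few trades, so errors in the code cost little.

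## V. GROWTH OF THE STATISTIC

Assume the hypotheses of part 2), and assume that prices exist. Let $\Omega$ be the event that both of the following hold:

- each of $J_1,J_2,J_3$ contains $q^{57}$ disjoint subintervals that each visit every state;
- each $J_i$ contains $(1+O(q^{-7}))|J_i|\pi(x)$ visits to each state $x$.

By Lemma 2.1, $\Pr(\Omega^c)=O(n^2e^{-cq^2})$. Below, a *failure probability* is the probability that $\Omega$ occurs and the assertion in question fails.

An *edge function* $\phi(x,y)$ is defined on the transitions with $P(x,y)>0$. Write $\phi_t=\phi(Y_t,Y_{t+1})$. For the stationary chain, let
$$\langle\phi\rangle=E\phi_0,\qquad\phi^\to(x)=E(\phi_0\mid Y_0=x),\qquad\phi^\leftarrow(y)=E(\phi_0\mid Y_1=y).$$
The *forward size* of $\phi$ is $n\langle|\phi^\to|\rangle+n\langle\phi^2\rangle$. The *backward size* is defined in the same way with $\phi^\leftarrow$. Call $\phi$ *$V$-tame* if it is a sum of at most three functions, each of forward or backward size $O(V)$.

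Put $\nabla\ell(x,y)=\ell(y)-\ell(x)$. Within an edge function, a function of one state is evaluated at $x$ unless otherwise indicated.

**Lemma 5.1:** Let $J$ be a union of consecutive segments. Let $V,s\ge1$ and $0<\gamma\le1/10$. The functions below may depend on the path up to the start of $J$.

1) Suppose that $\phi=O(q)$ has forward size $O(V)$, and that $e_t=O(1)$ is known at time $t$. With failure probability $O(e^{-s})$,
$$\sum_Je_t(\phi_t-\phi^\to(Y_t))=O(\sqrt{Vs}+qs).$$

2) If $\phi$ is $V$-tame, then $J$ splits into $O(V/\gamma^2)$ intervals, on each of which the partial sums of $\phi_t$ oscillate by at most $\gamma$.

3) Suppose that $\nabla\ell$ is $V$-tame, and that $e^\ell g$, clipped to $[-1,1]$, has forward size $O(V)$. Then $J$ splits into $O(V/\gamma^2)$ $\gamma$-pieces, with the partial sums of $g_t$ in the role of $Z^A$.

The failure probabilities in 2) and 3) are $O(ne^{-V})$.

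*Proof:* Condition on the path up to the start of $J$. On $\Omega$, all the martingales below have predictable variation $O(V)$. Part 1) is therefore Freedman's inequality [18].

For 2), any initial law is at most $n\pi$, so we may use the stationary chain at the cost of a factor $n$. By common refinement and time reversal, it suffices to treat one function of forward size $O(V)$. Its drift has total variation $O(V)$ and needs $O(V/\gamma)$ cuts.

Cut the martingale part whenever it has moved by $\gamma/4$. By Kolmogorov's inequality, the conditional probability of completing such a move with predictable variation at most $\gamma^2/1600$ is at most $1/100$. Take $k$ to be a large multiple of $V/\gamma^2$. If $k$ moves occur with total variation $O(V)$, at least half of them are of this kind. This has probability at most $2^k100^{-k/2}\le e^{-V}$. In the forward case, the same argument applies with multipliers $e_t$ as in 1).

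For 3), cut $J$ whenever the oscillation of $\ell(Y_t)$ since the last cut exceeds $\gamma$. By 2), there are $O(V/\gamma^2)$ cuts. Put $e_t=e^{\ell(Y_{t'})-\ell(Y_t)}$, where $t'$ is the last cut. Apply 2) to the clipped function, with these multipliers and with $\gamma/3$ in place of $\gamma$. No clipping occurs inside an interval of the common refinement, so each such interval is a $\gamma$-piece. ∎

The next lemma connects the plans with $K$. It supplies a slowly varying stake whose growth survives small changes of the price.

**Lemma 5.2:** To every price $A$ one can assign a function $\lambda\ge0$ and a finite number $\Gamma\ge K$ with the following properties. Put $\bar\lambda=\lambda+\lambda_0$ and $\ell=\log\bar\lambda$, and let $u\ge n\Gamma/2$.

1) We have $\bar\lambda B\le2$, and $\nabla\ell$ is $q^2u$-tame.

2) Any union of consecutive segments splits into $O(q^4u)$ $O(\eta)$-pieces of $(\ell,A)$, with failure probability $O(ne^{-u})$.

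3) Suppose that $0\le\bar\lambda(A-A')\le\eta^2$, and put $g'(x,y)=A'(y)-A'(x)-r(x)$. There is a function $a$ with $0\le\bar\lambda a\le2\eta$ and $\lambda(A'+r)\le1+\lambda a$ such that
$$F'=1+\frac{\lambda g'}{1+\lambda a}$$
satisfies $0<F'\le e^{O(q)}$ and
$$\langle\log F'\rangle\ge(1-O(\eta))\Gamma.\tag{5.1}$$
The function $\log F'-\nabla\log(1+\lambda a)$ is the sum of a function of forward size $O(q^2u)$ and a function of backward size $O(q^2u)$. For every set $\mathcal D$ of transitions,
$$n\langle(\log F')^21_{\mathcal D}\rangle=O(qu+q^2n\langle1_{\mathcal D}\rangle).\tag{5.2}$$
Finally,
$$\bar\lambda g'\ge-3,\qquad\text{and}\qquad|\bar\lambda g'|\le1\ \text{ where }\lambda<\lambda_0.\tag{5.3}$$

*Proof:* For $\lambda\in\prod_x[0,2/B(x)]$ and $\delta\in[\eta,2\eta]^X$, define a shadow price and its increments by
$$A^*=A-\delta/\bar\lambda,\qquad B^*=A^*+r,\qquad g^*(x,y)=A^*(y)-B^*(x).$$
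Put
$$F=1+\lambda g^*,\qquad R(x,y)=\frac{\lambda(x)/F(x,y)+\lambda_0}{\bar\lambda(y)},\qquad L=(\log R)^\leftarrow.$$
We seek $(\lambda,\delta)$ with two properties:

(i) $\lambda(x)$ maximizes $\sum_yP(x,y)\log(1+bg^*(x,y))$ over $0\le b\le2/B(x)$ with $bB^*(x)\le1$.

(ii) $\delta$ maximizes $\sum_y\pi(y)\delta'(y)L(y)$ over $\delta'\in[\eta,2\eta]^X$.

The logarithm of a nonpositive number is $-\infty$. To make $L$ continuous, temporarily replace $F(x,y)$ by $\max(F(x,y),P(x,y))$ in the definition of $R$.

Both sets of maximizers are nonempty and convex, and both correspondences have closed graphs. For (i), this holds because the objective is upper semicontinuous, and because a feasible $b$ of finite value, once slightly reduced, stays feasible with continuous value at nearby parameters. Kakutani's theorem gives a fixed point.

At the fixed point $\lambda B\le1+2\eta$. Hence the cap $2/B$ is inactive, $\bar\lambda B\le2$, and $|\ell|\le3q$. Let $d=(g^*/F)^\to$ be the derivative in (i). Then $d\ge0$ where $\lambda>0$, and $d\le0$ where $\lambda B^*<1$. The matrix $Q^-=P/F$ therefore satisfies
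$$Q^-1=1-\lambda d\le1,\qquad Q^-A^*=B^*+d(1-\lambda B^*)\le B^*.\tag{5.4}$$
In particular $F\ge P$ entrywise, so the temporary replacement has no effect.

Send the missing mass of each row of $Q^-$ to a state where $A\le e^{-q}$. The resulting matrix $Q$ is irreducible, and $QA^*<A^*+r+e^{-q}$. Thus $\mu(Q)>v-e^{-q}$. With $\chi=\log F$, we get
$$G:=\langle\chi\rangle\ge I(P,Q)\ge K.$$
Define $\Gamma=G+\eta\langle L^+\rangle$.

We next bound the sizes. By (i), $\chi^\to\ge0$. Since $\chi\le3q$, we have $\chi+e^{-\chi}-1\ge c\chi^2/q$. So (5.4) gives $\langle\chi^2\rangle=O(qG)$. Put $w=\lambda/\bar\lambda$ and $\bar\chi=-\log(w/F+1-w)$. Then $|\bar\chi|\le|\chi|$. Concavity and (5.4) give $0\le\bar\chi^\to\le\chi^\to$. Both $\chi$ and $\bar\chi$ thus have forward size $O(qu)$.

Since $\log R=-\nabla\ell-\bar\chi$, we have $-G\le\langle L\rangle\le0$ and $\langle|L|\rangle=O(q\Gamma)$. By stationarity,
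$$\langle(\nabla\ell)^2\rangle=2\langle\ell(y)\nabla\ell\rangle=-2\langle\ell L\rangle-2\langle\ell\bar\chi^\to\rangle-2\langle\bar\chi\nabla\ell\rangle.$$
The last term is at most $\frac12\langle(\nabla\ell)^2\rangle+2\langle\bar\chi^2\rangle$. Hence $\langle(\nabla\ell)^2\rangle=O(q^2\Gamma)$, and $\log R$ has backward size $O(q^2u)$. This proves 1).

For 2), apply Lemma 5.1, part 3), to $g=g^*1(\lambda\ge\lambda_0)$ with $\gamma=\eta$. Where $\lambda\ge\lambda_0$, the clipped function is $\chi/w+O(\chi^2)$ and is also $O(|\chi|)$. Its forward size is therefore $O(qu)$, and we obtain $O(q^4u)$ intervals. If $\lambda\ge\lambda_0$ throughout an interval, it is an $O(\eta)$-piece of $(\ell,A)$, because $\bar\lambda|A-A^*|\le2\eta$. Otherwise $\bar\lambda\le3\lambda_0$ throughout it. The same conclusion then follows, because $Z^A$ oscillates by at most $e^q+n+1$.

For 3), take $a=A'-A^*$. The stated bounds involving $a$ follow from the definition of $A^*$ and from (i). Put $\kappa=\bar\lambda a/(1+\lambda a)=\delta+O(\eta^2)$. Direct substitution gives
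$$F'=\frac{F+\lambda(x)a(y)}{1+\lambda(x)a(x)},$$
$$\log F'=\chi+\log\bigl(1+\kappa(y)(R-1)\bigr)+\nabla\log(1+\lambda a).$$
The middle term lies between $\kappa(y)\log R$ and $\kappa(y)\log R+(\log R)^2/8$, and its absolute value is at most $|\log R|$. Its backward size is therefore $O(q^2u)$. By (ii),
$$\langle\log F'\rangle\ge G+\eta\langle L\rangle+\eta\langle L^+\rangle-O(\eta^2)\langle|L|\rangle,$$
which gives (5.1). The bounds $F/2\le F'\le e^{O(q)}$ give (5.2). Where $\lambda\ge\lambda_0$, (5.3) follows from $F'>0$. Elsewhere it follows from $|A'|\le e^q+1+\eta^2/\lambda_0$. ∎

*Proof of Theorem 4.1, part 2):* For $u=2^inK$, $i\ge0$, let $\mathcal A_u$ be the set of prices with $u\le n\Gamma<2u$. These sets contain all prices. We show that, with failure probability $O(ne^{-u/(2q^8)})$, every $A\in\mathcal A_u$ has a plan satisfying
$$\log(\text{weight}\cdot W(A))\ge(1-O(\eta))u.\tag{5.5}$$
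Since $u\ge2^iq^{10}$, summation over $i$ then proves the theorem.

Call a code *short* if its length is $O(u/q^{10})$. There are $\exp(O(u/q^9))$ short codes. Write $\ell_A$ for the function that Lemma 5.2 assigns to $A$.

*Step 1: A partition for every price at once.* Consider a family in $\mathcal A_u$ in which no pair $(\ell_A,A)$ is within $q^{-1/2}$ of another. By Lemmas 5.2 and 4.2, each member is approximated within $O(\eta)$ by a short code with probability at least $1/2$. On a given path, one code cannot serve two members. Taking expectations shows that the family has at most $\exp(O(u/q^9))$ members.

Fix a maximal such family, and apply Lemma 5.2, part 2), to all its members. By (4.1), with failure probability $O(ne^{-u/2})$, the following holds for every $A\in\mathcal A_u$: the interval $J_1\cup J_2$ splits into $O(q^4u)$ $4q^{-1/2}$-pieces of $(\ell_A,A)$.

*Step 2: Oscillating prices.* Let $A\in\mathcal A_u$. Lemma 4.2 on $J_1$ gives a short code with $\|\hat\ell-\ell_A\|=O(q^{-1/2})$. The corresponding plans of type 1 have $O(q^4u)$ rounds. Since $e^{\ell_A}B\le2$, they are solvent, and all their factors are at least $1/2$. At most one factor per round is less than $1$. Each upcrossing of $[j\alpha,(j+1)\alpha]$ inside a round gives a factor of at least $1+\alpha/10$. If some $j$ has more than $q^{26}u$ upcrossings, (5.5) follows.

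Otherwise, cut each round whenever $x_t$ has moved by $2\alpha$. Every such move crosses one of $O(q^{21})$ grid intervals. In each round, the downcrossings of a grid interval exceed its upcrossings by at most one. So $J_2$ splits into $O(q^{47}u)$ $(1/10,5\alpha)$-pieces of $(\hat\ell,A)$. By Lemma 4.2, a short code readable at $n_2$ gives $(\tilde\ell,\hat A)$ with
$$\|\tilde\ell-\ell_A\|\le1,\qquad\|e^{\ell_A}(\hat A-A)\|\le10\alpha.\tag{5.6}$$

Condition on the path up to $n_2$. For each short code readable at that time, choose one $A^\circ\in\mathcal A_u$ satisfying (5.6), if there is one. From now on $\lambda,\bar\lambda,\ell$ and $\Gamma$ belong to $A^\circ$. Every $A$ that satisfies (5.6) with the same code has
$$\|\bar\lambda(A-A^\circ)\|=O(\alpha).\tag{5.7}$$
It remains to prove (5.5) for all these $A$ simultaneously, with failure probability $O(ne^{-u/q^8})$. A union bound over short codes then finishes the proof.

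*Step 3: A reference price.* Call a transition *regular* if
$$|\nabla\ell|\le1/10\qquad\text{and}\qquad\bar\lambda(x)|A^\circ(y)-A^\circ(x)-r(x)|\le1/10.$$
Let $\mathcal D$ be the set of irregular transitions. Every transition inside a $1/10$-piece of $(\ell,A^\circ)$ is regular.

For $h\in[1,3]^X$, put $A'=A^\circ-\beta h/\bar\lambda$. Define $g'$ as in Lemma 5.2, and put $\xi=\bar\lambda g'1_{\mathcal D^c}$, so that $|\xi|\le1/5$. By Brouwer's theorem, the map that sends $h$ to $h-\xi^\to$, clipped to $[1,3]$, has a fixed point. For this $h$,
$$\xi^\to(x)>0\Rightarrow h(x)=1,\qquad\xi^\to(x)<0\Rightarrow h(x)=3.\tag{5.8}$$
Also, by (5.7),
$$A-A'=\beta(h+O(\eta))/\bar\lambda>0.\tag{5.9}$$

Put $D=n\langle(\xi^\to)^+\rangle$. We claim that
$$n\langle1_{\mathcal D}\rangle=O(q^4u),\qquad\xi\text{ has forward size }O(q^4u+D).\tag{5.10}$$
To see this, run an independent stationary copy of the chain on $[0,n]$. By Lemma 5.2, the expected number of $1/10$-rounds of $(\ell,A^\circ)$ is $O(q^4u)$. This gives the first assertion.

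In a round beginning at $s$, let $y_t=\sum_{s\le i<t}e^{\ell(Y_s)-\ell(Y_i)}\xi_i$. Inside the round, $y_t=e^{\ell(Y_s)}(Z^{A'}_t-Z^{A'}_s)$. Hence $|y_t|\le1$ up to and including the start of the next round. Sum the increments of $y_t$ over all rounds and take expectations. This gives $n\langle|\xi^\to|\rangle=O(q^4u+D)$. Doing the same with $y_t^2$ gives $n\langle\xi^2\rangle=O(q^4u+D)$, which proves (5.10).

On the observed path, Lemma 5.2 lets us assume that $J_4$ splits into $O(q^4u)$ $O(\eta)$-pieces of $(\ell,A^\circ)$. In particular, $J_4$ contains $O(q^4u)$ irregular transitions.

We first evaluate plans with $A'$ in place of $A$. A period from $s$ to $s'$ with stake $b$ then has factor
$$\prod_{s\le t<s'}(1+p_tg'_t),\qquad p_t=\frac b{1+b(Z^{A'}_t-Z^{A'}_s)}.\tag{5.11}$$

*Step 4: Large drift, $D\ge q^5u$.* By (5.10) and Lemma 5.1, $J_3$ splits into $O(q^{42}D)$ $\alpha$-pieces of $(\ell,A')$. So a code of length $O(D/q^{15})$, chosen at time $n_3$, approximates this pair within $2\alpha$. Use it, together with the code for $\hat A$, in a plan of type 2.

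Then $\hat h=h+O(\eta)$. By (5.8), the switch is on where $\xi^\to>0$ and off where $\xi^\to<0$. By (4.1), there are $O(q^4u)$ rounds. The plan is solvent for $A$, because its stakes are $O(\bar\lambda/q)$.

In (5.11) we have $p_t=e_t\bar\lambda(Y_t)/q$, where $e_t\in[1/2,2]$ when the switch is on and $e_t=0$ otherwise. By (5.3),
$$\log(1+p_tg'_t)\ge e_t\xi_t/q-O(\xi_t^2/q^2)-O(1_{\mathcal D}/q).$$
On $\Omega$, we have $\sum_{J_4}e_t\xi^\to(Y_t)\ge D/3$. Apply Lemma 5.1, part 1), to $\xi$ and to $\xi^2$, with $s=u$. It shows that the logarithm of the product of all the factors (5.11) is at least $D/(4q)$.

Passing from $A'$ to $A$ adds
$$b\,[(A-A')(Y_{s'})-(A-A')(Y_s)]\tag{5.12}$$
to the factor of a period. Suppose the period runs from a switching on to a switching off within one round. Then (5.12) is nonnegative, by (5.9) and the thresholds $3/2$ and $5/2$. There are $O(q^4u)$ other periods with a positive stake, and each loses $O(\beta)$. Hence $\log W(A)\ge D/(5q)$. The weight costs $O(D/q^{14})$, and (5.5) follows.

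*Step 5: Small drift, $D<q^5u$.* Take $a$ and $F'$ from Lemma 5.2, and put
$$\lambda'=\frac{(1-\eta)\lambda}{1+\lambda a},\qquad\ell'=\log(\lambda'+\lambda_0),\qquad\phi=\log(1+\lambda'g').$$
Then $\phi=\log(\eta+(1-\eta)F')\ge(1-\eta)\log F'$, and $\phi=O(q)$.

On regular transitions, each of $\phi$ and $\log F'$ has the form $k(x)\xi+O(\xi^2)$ with $|k|\le1$. By (5.10) and (5.2), both have forward size $O(q^6u)$. Use (5.1), the visit counts in $\Omega$, and Lemma 5.1 with $s=u/q^8$. They give
$$\sum_{J_4}\phi_t\ge(1-O(\eta))u.\tag{5.13}$$

Lemma 5.2 now shows that $\nabla\log(1+\lambda a)$ is $q^6u$-tame. The function $\ell'$ is an $O(1)$-Lipschitz function of $\ell$ and $\log(1+\lambda a)$, and $|\ell'-\ell|\le1$. Put $\gamma=q^{-6}$. By Lemma 5.1, $J_3\cup J_4$ splits into $O(q^{18}u)$ $\gamma/10$-pieces of $(\ell',A')$. Thus a short code, chosen at time $n_3$, approximates this pair within $\gamma/5$. Use it in a plan of type 3.

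By (4.1), this plan has $O(q^{18}u)$ periods, and each of its rounds is a $4\gamma$-piece of $(\ell',A')$. Therefore
$$p_t=\lambda'(Y_t)+e_t\bar\lambda(Y_t),\qquad e_t=O(\gamma).$$
The plan is solvent for $A$, because $\lambda'(A'+r)\le1-\eta$ and all the errors are $O(\gamma)$. Moreover,
$$\log(1+p_tg'_t)\ge\phi_t+e_t\xi_t-O(\gamma)(\xi_t^2+q1_{\mathcal D}).$$
On regular transitions this is Taylor's formula. On irregular ones it follows from $|\bar\lambda g'|/(1+\lambda'g')=O(q)$, which is a consequence of (5.3) and $1+\lambda'g'\ge\eta$.

By (5.10) and Lemma 5.1, the terms after $\phi_t$ sum to $O(\gamma q^5u)=O(\eta u)$. Each factor (5.11) is at least $\eta/3$. By (5.9), the correction (5.12) is at least $-O(\beta)$. Passing to $A$ therefore costs $O(q\beta\cdot q^{18}u)=O(\eta u)$ in the logarithm. The weight costs $O(u/q^9)$. Together with (5.13), this proves (5.5).

The probability estimates in Steps 3–5 involve only $A^\circ$, $A'$ and the codes. They therefore hold for all the prices in (5.7) at once, as required. ∎

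## VI. AN EFFICIENT RULE

For $\rho>0$, let $U^+(n,\rho)$ be the least $v$ such that, for some admissible $q$,
$$v\in e^{-q}\mathbb Z\cap[0,1]\qquad\text{and}\qquad\log\mathcal E(n,q,v)\ge\rho+3q.$$
Put $U^+=1$ if there is no such $v$ or the arm is unplayed. Define $1-U^-$ in the same way with reward $1-f$. As $\rho$ grows, $U^+$ does not decrease and $U^-$ does not increase.

**Lemma 6.1:** Let $P$ be irreducible, and put $H=H(P)$.

1) $\Pr\{U^+(n,\rho)<\mu(P)\text{ for some }n\}\le e^{-\rho}$.

2) Let $0<\varepsilon,\zeta\le1$, $v\ge\mu(P)+2\zeta$, $K=K(P,v-\zeta)$ and $\Lambda\ge1/\varepsilon+\log(H/\zeta)$. There is an absolute constant $C$ such that $\Pr\{U^+(n,\rho)\ge v\}\le e^{-4\Lambda}n^{-4}$ whenever
$$n\ge(1+\varepsilon)\rho/K+C(H+1/K)\Lambda^{60}.\tag{6.1}$$

The symmetric statements hold for $U^-$.

*Proof:* By Theorem 4.1 and Markov's inequality, the probability in 1) is at most
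$$\sum_n\ \sum_{q\ge q_0\log(n+2)}2e^qe^{-\rho-3q}\le e^{-\rho}.$$

For 2), we may assume that $v\le1$. Take $q=\lceil q_1(\Lambda+\log n)\rceil$ with $q_1$ a large absolute constant. Let $v'$ be the largest grid point below $v$, so that $v'-e^{-q}\ge v-\zeta$. Lemma 2.1 gives $\log(H+1/K)=O(\Lambda)$. For large $C$ it follows that $n\ge(H+1/K)q^{60}$. By Theorem 4.1, except with probability $e^{-q}$,
$$\log\mathcal E(n,q,v')-3q\ge(1-O(1/q))nK\ge\rho.\qquad∎$$

In particular, stopping when $U^+(n,\rho)<v$ is a sequential test of $\mu\ge v$ at level $e^{-\rho}$ over all irreducible chains. Its expected length exceeds the right side of (6.1) by at most a constant.

*The rule.* At stage $t$, compute $U^\pm$ for each arm from its own observations, with $\rho(t)=\log(Nt\log^2(3t))$. The $m-1$ arms with the largest $U^-$ are the *leaders*. Play them, together with the nonleader that has the largest $U^+$. Break ties arbitrarily. The rule uses only $X$, $f$, $N$ and $m$.

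**Theorem 6.1:** Consider any configuration of irreducible arms. Let $0<\varepsilon\le1$ and $0<\zeta\le\Delta/2$, and put $\Lambda=1/\varepsilon+\log(NH/\zeta)$. For each inferior arm, put $K_j=K(P_j,\mu^*-\zeta)$ and
$$\nu_j(t)=\frac{(1+\varepsilon)\log t}{K_j}+C\Bigl(H_j+\frac1{K_j}\Bigr)\Lambda^{60},$$
where $C$ is a sufficiently large absolute constant. For every $t$, the rule above satisfies
$$R_t\le\sum_{j\text{ inferior}}\Delta_j\nu_j(t)+C\sum_jH_j+C(m-1)\frac{NH}{\Delta^2}\Lambda^{60}.$$
If $m=1$, then also $ET_t(j)\le\nu_j(t)$ for each inferior arm.

*Proof:* Let $\mathcal V_t$ be the event that $U^-_j(n,\rho(t))\le\mu_j\le U^+_j(n,\rho(t))$ for all $j$ and $n$. These events increase with $t$, and Lemma 6.1 gives $\sum_t\Pr(\mathcal V_t^c)=O(1)$.

Call stage $t$ *good* if $\mathcal V_t$ holds, every arm with mean above $\mu^*$ is a leader, and no inferior arm is a leader. For $m=1$, this is just $\mathcal V_t$.

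Let $m>1$ and $t\ge t_0=C'NH\Delta^{-2}\Lambda^{60}$, with $C'$ large. Call an arm *ripe* if at least $t/(8N)$ of its transitions have been observed. By Lemmas 6.1 and 2.1, except with probability $O(t^{-3})$, every ripe arm satisfies
$$\mu_j-\Delta/3<U^-_j,\qquad U^+_j<\mu_j+\Delta/3$$
at all stages up to $t$. Assume this and $\mathcal V_{\lceil t/2\rceil}$. We show that stage $t$ is good.

Unripe arms receive at most $t/8+2N$ plays in all. Hence the nonleader played is ripe in at least $t/4$ of the stages in $[t/2,t)$. At such a stage, let $\mu'\ge\mu^*$ be the largest mean of a nonleader. The nonleader played has $U^+\ge\mu'$, so its mean exceeds $\mu'-\Delta/3$. Comparing lower bounds shows that every leader has mean above $\mu'-2\Delta/3$.

One of the $m$ arms played has mean at most $\mu^*$, and this forces $\mu'=\mu^*$. Thus all arms with mean above $\mu^*$ are played at these stages, and no inferior arm is played.

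It follows that every arm with mean above $\mu^*$ is ripe at stage $t$. So are at least $m$ arms with mean at least $\mu^*$, since otherwise each of these $t/4$ stages would use an unripe arm. Ranking by $U^-$ therefore makes stage $t$ good.

The expected number of stages that are not good is thus $O(1)$ for $m=1$, and at most $t_0+O(1)$ for $m>1$. Each has deficit at most $m$.

A good stage has zero deficit unless the nonleader played is an inferior arm $j$. In that case the deficit is $\Delta_j$, and $U^+_j\ge\mu^*$. Up to stage $t$, this happens at most
$$1+\#\{n:U^+_j(n,\rho(t))\ge\mu^*\}$$
times. Since $\rho(t)\le(1+\varepsilon/3)\log t+O(\Lambda)$, Lemma 6.1 with $\varepsilon/3$ and $3\Lambda$ bounds the expectation of this number by $\nu_j(t)$. Enlarging $C$ and using (2.1) completes the proof. ∎

By Lemma 2.1, for each $\varepsilon$ the rule is $(a,\varepsilon)$-good with $a$ depending only on $\varepsilon$. Theorem 3.1 therefore applies to a class of rules that contains it.

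**Corollary 6.1:** For every configuration of irreducible arms,
$$\limsup_{t\to\infty}\frac{R_t}{\log t}\le\sum_{j\text{ inferior}}\frac{\Delta_j}{K(P_j,\mu^*)}.$$

*Proof:* It suffices to show that $K(P_j,\mu^*-\zeta)\to K(P_j,\mu^*)$ as $\zeta\to0$. Take a limit point $Q$ of near minimizers. Its divergence from $P_j$ is at most the limit on the left, so its support contains that of $P_j$. Thus $Q$ is irreducible and $\mu(Q)\ge\mu^*$. Adding a little holding at a maximizer of $f$ makes this inequality strict at arbitrarily small cost. ∎
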